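# A short proof of the statistical query lower bound for intersections of majorities

Claude

*Autonomous unpublished manuscript*

**Abstract** Klivans and Sherstov (2007) proved that intersections of $k\le\sqrt n$ majorities on $n$ variables have large statistical query dimension, reaching $2^{\Omega(\sqrt n)}$ at $k=\sqrt n$. We derive their theorem, for all $k$, from one identity: the entries of a principal submatrix of $ww^{\mathsf T}$ add up to a square. The proof needs no bent functions, no Fourier expansion, and no conversion of weighted halfspaces into majorities. It uses a single explicit distribution, and it strengthens the bound to $n^{\Omega(k)}$ for $k\le n^{1/2-\epsilon}$. Patel and Vempala (2026) obtained a bound of this form for halfspaces with general weights.

**Keywords** Intersections of halfspaces · Majority functions · SQ dimension · Parity

## 1 Introduction

A single halfspace can be learned in polynomial time under any distribution, but no such algorithm is known for an intersection of several. Unconditional evidence of hardness comes from the *statistical query* (SQ) model of Kearns (1993), where the learner sees approximate expectations instead of examples. Blum et al. (1994) showed that a class containing $N$ nearly orthogonal functions cannot be learned in this model without $N^{\Omega(1)}$ queries or a query of tolerance $N^{-\Omega(1)}$. The largest such $N$ is called the *SQ dimension*.

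Klivans and Sherstov (2007) proved that intersections of $\sqrt n$ halfspaces have SQ dimension $2^{\Omega(\sqrt n)}$. Their theorem holds even for the class $\mathrm{MAJ}_k$ of intersections of $k$ majorities, which allows no weights, negations or thresholds.

Later work treats general halfspaces. Tiegel (2024) showed, for $k$ up to a small power of $n$, that learning intersections of $k$ halfspaces in $\mathbb R^n$ takes tolerance $n^{-\Omega(k)}$ or exponentially many queries. Patel and Vempala (2026, Appendix A) gave a Boolean version of his argument, which is the simplest earlier argument we know and the closest to ours. They write each parity of at most $2k$ out of $m$ bits as an intersection of $k$ halfspaces over $\{0,1\}^{m^2+m}$. This gives SQ dimension at least $\binom m{\le 2k}=\sum_{d=0}^{2k}\binom md$ for that larger class.

### 1.1 Our results

We give a new proof of the full theorem for majorities.

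**Theorem 1.1** (Klivans and Sherstov 2007) *For an explicit distribution $\mu$ on $\{-1,1\}^n$,*

$$\operatorname{sqdim}_\mu(\mathrm{MAJ}_k)\ge\begin{cases}n^{\Omega(k/\log k)}&\text{if }\log n\le k\le\sqrt n,\\ \max\{n^{\Omega(k/\log\log n)},\,n^{\Omega(\log k)}\}&\text{if }k\le\log n.\end{cases}$$

All three estimates follow from one stronger bound.

**Theorem 1.2** *Let $n\ge9$ and $m=\lfloor\sqrt n/3\rfloor$. There is an explicit distribution $\mu$ on $\{-1,1\}^n$ such that for every $k\ge1$,*

$$\operatorname{sqdim}_\mu(\mathrm{MAJ}_k)\ge\binom m{\le 2k}.$$

For fixed $\epsilon>0$ and $k\le n^{1/2-\epsilon}$ this is $n^{\Omega(k)}$, with no loss of $\log k$ or $\log\log n$ in the exponent.

### 1.2 Our techniques

Two ingredients are borrowed. The first is to exclude a value $c$ of a sum $\sum z_i$ by testing that $(\sum z_i-c)^2$ is positive. This goes back at least to the one-in-a-box theorem of Minsky and Papert (1969). Klivans and Sherstov use it with a distribution under which products of bits become variables, and Tiegel uses a continuous analogue. The second, as in Patel and Vempala, is to take parities as the orthogonal family. Klivans and Sherstov instead use shifts of two bent functions, with a separate construction for each.

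These ingredients alone do not give majorities. The expansion

$$\Big(\sum_i z_i-c\Big)^2=\sum_{i,j}z_iz_j-2c\sum_i z_i+c^2$$

has large coefficients, of either sign, that vary from test to test. A further stage must then supply repeated, negated and constant variables for all the tests and verify that they fit in $n$ coordinates, as in Klivans and Sherstov (2007, Lemmas 3.3 and 3.5).

Our contribution is to eliminate that stage. We append constants to $z$ *before* forming products, obtaining a string $w$. Each $\sum z_i-c$ is then a plain sum over a subset of the entries of $w$, so its square is a plain sum over a submatrix of $ww^{\mathsf T}$. Every coefficient is $1$, and the number of variables is the size of the matrix. We claim no saving for general halfspaces, where the argument of Patel and Vempala is already very short. The saving is that the theorem for majorities now takes no additional step.

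### 1.3 Organization

Section 2 gives the definitions, Sect. 3 the construction, and Sect. 4 the proofs of both theorems. Section 4.1, which those proofs do not use, improves the constant in Theorem 1.2.

## 2 Preliminaries

Boolean functions take values in $\{-1,1\}$, with $1$ read as true. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A *majority* is the sign of a sum of distinct variables. All of ours have an odd number of variables, so ties never occur. The class $\mathrm{MAJ}_k$ consists of the ANDs of $k$ majorities on subsets of the $n$ variables. A majority may be repeated, so ANDs of fewer than $k$ are included.

For a class $\mathcal C$ and a distribution $\mu$, we write $\operatorname{sqdim}_\mu(\mathcal C)$ for the maximum size $N$ of a subfamily of $\mathcal C$ whose distinct members $f,g$ all satisfy $|\mathbf E_{\mu}[fg]|\le1/N$.

The *parity* of a set $S$ is $\chi_S(z)=\prod_{i\in S}z_i$. For uniformly random $z$,

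$$\mathbf E_z[\chi_S(z)\chi_{S'}(z)]=0\qquad(S\ne S'),\tag{2.1}$$

since flipping a bit that lies in exactly one of the two sets negates the product.

## 3 Computing parities in $\mathrm{MAJ}_k$

Let $m=\lfloor\sqrt n/3\rfloor$, and arrange $9m^2$ of the $n$ variables in a $3m\times3m$ matrix $(x_{ij})$. For $z\in\{-1,1\}^m$, put

$$w=(z_1,\dots,z_m,\ \underbrace{1,\dots,1}_{m},\ \underbrace{-1,\dots,-1}_{m}).$$

Let $h(z)\in\{-1,1\}^n$ be the input with $x_{ij}=w_iw_j$ and all other variables equal to $1$.

**Lemma 3.1** *For every $S\subseteq[m]$ with $|S|\le2k$, there is $f_S\in\mathrm{MAJ}_k$ such that $f_S(h(z))=\chi_S(z)$ for all $z$.*

*Proof* For $S=\emptyset$, take $f_S=x_{11}$. Otherwise let $d=|S|$. For each odd $t\in[d]$, define

$$T=S\ \cup\ \{m+1,\dots,m+t\}\ \cup\ \{2m+1,\dots,2m+d-t\},$$

and let $M_t$ be the majority of the variables $x_{ij}$ with $i,j\in T$, omitting the diagonal variable $x_{m+1,m+1}$.

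Suppose that exactly $r$ of the bits $z_i$, $i\in S$, equal $-1$. Then

$$\sum_{i\in T}w_i=(d-2r)+t-(d-t)=2(t-r).$$

On input $h(z)$, the variables of $M_t$ therefore add up to

$$\Big(\sum_{i\in T}w_i\Big)^2-1=4(t-r)^2-1.$$

So $M_t$ is false exactly when $r=t$. The AND of the $\lceil d/2\rceil\le k$ majorities $M_t$ is thus true exactly when $r$ is even, and we take it as $f_S$. □

## 4 SQ dimension of $\mathrm{MAJ}_k$

Let $\mu$ be the distribution of $h(z)$ for uniformly random $z\in\{-1,1\}^m$.

**Theorem 1.2** (Restated from Sect. 1.1) *For every $k\ge1$, we have $\operatorname{sqdim}_\mu(\mathrm{MAJ}_k)\ge\binom m{\le2k}$.*

*Proof* By Lemma 3.1 and (2.1), distinct sets $S,S'\subseteq[m]$ of size at most $2k$ satisfy $\mathbf E_\mu[f_Sf_{S'}]=\mathbf E_z[\chi_S(z)\chi_{S'}(z)]=0$. □

Theorem 1.1 is now a matter of estimating $N=\binom m{\le2k}$.

*Proof of Theorem 1.1* The statement is asymptotic, so let $n\ge2^{16}$. Then $m\ge\sqrt n/4\ge n^{1/4}\ge\log n$.

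If $k\le n^{1/4}$, then

$$N\ge\binom mk\ge\Big(\frac mk\Big)^k\ge\Big(\frac{n^{1/4}}4\Big)^k\ge n^{k/8},$$

which implies each of the three stated bounds.

If $n^{1/4}<k\le\sqrt n$, only the first line of the theorem applies. Counting the subsets of a fixed set of size $\min\{k,m\}\ge k/4$, and using $\log n\le4\log k$, we get

$$N\ge2^{k/4}\ge n^{k/(16\log k)}.\qquad\square$$

### 4.1 On the cost of padding

The constants in $w$ cost a factor of 3 in $m$. A slightly longer argument, based on the balancing method of Knuth (1986), recovers this factor. It shows that majorities on $(m+1)^2$ variables attain the bound that Patel and Vempala obtain for general halfspaces on $m^2+m$ variables.

**Proposition 4.1** *Let $\ell=\lfloor\sqrt n\rfloor$. There is an explicit distribution $\nu$ on $\{-1,1\}^n$ with $\operatorname{sqdim}_\nu(\mathrm{MAJ}_k)\ge\binom{\ell-1}{\le2k}$ for every $k\ge1$.*

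*Proof* To sample from $\nu$, choose $z\in\{-1,1\}^\ell$ uniformly. For $i,j\in[\ell]$, set $x_{ij}=z_iz_j$ if $i\le j$ and $x_{ij}=-z_iz_j$ if $i>j$. Set all other variables to $1$.

Fix $S\subseteq[\ell]$ of size $2s$, where $1\le s\le k$. For $0\le t\le2s$, let $\sigma_t=\sum_{i\in S}a_iz_i$, where $a_i=-1$ on the $t$ smallest elements of $S$ and $a_i=1$ on the rest. Then

$$\tfrac12\sigma_t^2-1=(s-1)+\sum_{i,j\in S,\ i<j}a_ia_jz_iz_j.$$

The right side is a sum of $2s^2-1$ distinct variables: $s-1$ diagonal ones, and one of $x_{ij},x_{ji}$ for each pair. Since $\sigma_t$ is even, their majority is false exactly when $\sigma_t=0$.

The even numbers $\sigma_0,\dots,\sigma_{2s}$ move from $\sigma_0$ to $-\sigma_0$ in steps of $\pm2$, so one of them is zero. This is Knuth's observation. Whenever $\sigma_t=0$, exactly $s$ of its terms equal $-1$, and multiplying the terms gives $(-1)^t=(-1)^s\chi_S(z)$. Hence $\sigma_t=0$ for some odd $t$ if and only if $(-1)^s\chi_S(z)=-1$. The AND of the $s$ majorities with $t$ odd therefore equals $(-1)^s\chi_S(z)$.

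Together with $x_{11}$ for $S=\emptyset$, these functions are pairwise orthogonal under $\nu$ by (2.1). By Pascal's rule, their number is $\sum_{s=0}^k\binom\ell{2s}=\binom{\ell-1}{\le2k}$. □

## References

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th STOC* (pp. 253–262).

Kearns, M. (1993). Efficient noise-tolerant learning from statistical queries. In *Proceedings of the 25th STOC* (pp. 392–401).

Klivans, A. R., & Sherstov, A. A. (2007). Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*, *69*, 97–114.

Knuth, D. E. (1986). Efficient balanced codes. *IEEE Transactions on Information Theory*, *32*(1), 51–53.

Minsky, M., & Papert, S. (1969). *Perceptrons*. Cambridge: MIT Press.

Patel, S., & Vempala, S. S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

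Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. In *Proceedings of the 37th COLT*. arXiv:2402.15995.
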